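# The Price of a Single Relay: A Square-Root Threshold for Rational Superlight Clients in the Random Oracle Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Tang and Wang showed that a superlight client can read a blockchain through one rational relay and an arbiter contract, provided that a provable answer earns a premium exceeding the relay's gain $v$ from a lie. We determine how far this premium can be reduced. We consider sessions of $k$ existence queries about distinct transactions, over $N\ge 4k$ transactions stored in unsorted Merkle trees. No second full node is available, and the ledger's hash function is a random oracle.

We prove a lower bound relating the worst-case premium, the escrow, and the number of hash evaluations by the client and the contract. It allows any number of rounds, any amount of communication, and any cryptography independent of that oracle. A simple protocol matches the hash cost up to a constant factor and one Merkle path per query.

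For escrow $O(kv)$ and a hash budget of $O(1)$ Merkle paths per query, this gives a threshold. If $k=o(\sqrt N)$, every protocol needs a premium of $(1-o(1))v$. If $k\ge\sqrt N$, the premium can be zero.

## 1 Introduction

A device that cannot follow a blockchain's consensus has to ask a full node what the chain contains. Lu, Tang and Wang [1] proposed to secure this exchange by incentives. A *relay* places a deposit with an *arbiter contract*, the client forwards the relay's signed answers, and the contract pays or fines the relay. By checking a Merkle path, the contract catches a false claim that a transaction is present. It has no comparable test for a false claim that a transaction is absent.

Suppose a merchant asks whether a refund of 1,000 dollars has reached the chain. A relay in league with the customer says no, and the merchant pays again. With a single relay, Theorem 2 of [1] deters this lie by paying over 1,000 dollars extra for a provable yes. The query then costs more than the refund. The authors note that their result does not cover valuable queries. We ask whether a different protocol could.

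### 1.1 Limits of existing results

**Adding a second party.** The other protocols in [1] avoid the premium by using a second relay or a public monitor that does not collude with the first relay. The later cryptoeconomic client of Moshrefi et al. [2] assumes an honest watcher. These designs do not apply when all reachable full nodes act as one.

**Proving absence.** A sorted index maintained by consensus gives short absence proofs, but requires the chain to provide it. A succinct argument about the existing Merkle trees has to reason about the hash function's circuit. Indeed, Barbara, Chiesa and Guan [3] show that succinct arguments for general random-oracle computations do not exist. Their result concerns soundness, and leaves open what deposits and payments can achieve.

**Spot checks.** Random checks backed by fines are classical [4,5]. Analyzing a particular checking rule does not exclude better protocols that use, say, decoy queries, encrypted queries, lotteries or fees linked across queries. To our knowledge, no lower bound covering all such single-relay protocols was known.

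### 1.2 Our results

Let each block contain $2^g$ transactions, so that a Merkle path costs $g$ hash evaluations. Logarithms are binary, and throughout
$$G=\min\{g,\lfloor\log(k+1)\rfloor\}.$$
We measure a protocol by its premium $\Delta$ per query, its escrow $B$, and its hash cost $Q$ per session. All results are for one relay in the random oracle model.

**Contributions.**

- *A lower bound for all protocols.* For $k\le N/4$ distinct existence queries and perfect correctness, up to negligible terms,
$$\Delta\ \ge\ v-\frac{12\,(B+kv)\,Q}{NG}.$$
Theorem 1 also covers protocols that sometimes err.

- *A matching protocol.* For $B\ge3kv$ and $\Delta$ noticeably below $v$, the optimal hash cost is $\Theta\big(N(v-\Delta)G/B\big)$, up to the additive $kg$ that [1] already spends. The leading constant tends to $1$ when $G\to\infty$, $k/N\to0$ and $B/(kv)\to\infty$ (Corollary 1).

- *Limits on the predicates.* Long sessions stop helping if one transaction decides all the queries. A single net-inflow query over $m\le N/4$ payments forces $B+v=\Omega(v\min\{m,N/Q\})$, whatever the fees (Theorem 2).

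At the resource level of [1], the picture for distinct existence queries is as follows. A flat service fee can be added in every row.

| | Session length | Premium | Escrow | Hash cost |
|---|---|---|---|---|
| [1, Theorem 2] | any $k$ | $>v$ | about $2kv$ | $\le kg$ |
| Every protocol | $k=o(\sqrt N)$ | $\ge(1-o(1))v$ | $O(kv)$ | $O(kg)$ |
| Section 6 | $k\ge\sqrt N$ | $0$ | $2kv$ | $\le2kg$ |

**Challenges & techniques.** The lower bound compares two ledgers that differ only below one tree node. Exchanging two values of the oracle gives them the same Merkle roots, so a relay holding one ledger can pretend to hold the other. Changing an oracle at a rarely queried point is a standard idea [3,6]. Three further issues arise here.

1. One false node can hide many transactions, so the protocol must guard $G$ heights of the tree. Attacking only the bottom level would lose the factor $G$.
2. The client knows the transactions it asks about, and might recognize the hash of a subtree filled with them. We therefore leave one random leaf in each hidden subtree.
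3. The protocol can move its checks after learning where some of the transactions are. We therefore build the hard ledger in stages. Each stage chooses the node that is currently least guarded per transaction it can hide.

## 2 Warm-up: why session length matters

Suppose the contract opens $a$ random positions of the ledger, and confiscates a deposit $D$ if it finds a transaction that the relay denied. One lie gains $v$ and is caught with probability about $a/N$. Without a premium, deterrence needs roughly $aD/N\ge v$.

For a single query with $D=2v$, this means opening a constant fraction of the ledger. Now let $k$ queries share one deposit $D=2kv$ and one audit of $a=k$ positions. Each opened position tests all denials at once, and each lie risks the whole deposit. The condition becomes $2k^2/N\ge1$.

Section 6 makes this calculation rigorous, including the case of many lies. Our main result is that no other mechanism has a threshold of lower order.

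## 3 Preliminaries

**Ledger and Merkle trees.** Let $\lambda$ be the security parameter, and let $H:\{0,1\}^{2\lambda}\to\{0,1\}^\lambda$ be a random oracle. We identify a transaction with its $\lambda$-bit identifier. A ledger $X$ is a list of $N$ transactions, divided into blocks of size $2^g$, where $g\ge1$.

Each block forms the leaves of a complete binary tree. A leaf has height $0$ and is labeled by its transaction. The *input* of an inner node is the concatenation of its children's labels, and its label is $H$ of that input. To verify an opening of a set of leaves, one evaluates $H$ once at each inner node above some leaf of the set.

**Conventions.** Sizes and amounts of money are polynomially bounded in $\lambda$, and $v\ge1/\mathrm{poly}(\lambda)$. Efficient means non-uniform probabilistic polynomial time. Hashing for other purposes, such as signatures and block headers, is independent of $H$ and is not counted.

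## 4 Problem Formulation

### 4.1 Readings from the ledger

A session has a fixed list of $k$ predicates on $X$. For each one, the client outputs True, False or nothing. An output is *wrong* if it is the opposite of the truth.

Our main case is that of *distinct existence queries*. Query $j$ asks whether $\mathsf{tx}_j$ occurs in $X$, where $\mathsf{tx}_1,\dots,\mathsf{tx}_k$ are distinct. These are the basic predicates of [1].

### 4.2 System & adversary model

A protocol consists of efficient interactive algorithms for the client, the contract and the honest relay. All three can query $H$. The relay holds $X$, and the contract holds the Merkle roots. No other party supplies information about $X$. Keys, common reference strings and additional oracles are allowed if they are independent of $X$ and $H$.

In [1], the client cannot read the contract after setup. Our protocol respects this restriction. Our lower bounds hold even if the client can read both the contract and the true roots.

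### 4.3 Economic factors

The relay's utility is its net transfer plus $v$ for each wrong output. The parameter $v$ is called $v_i$ in [1]. The client loses $v_L$ for a wrong output, and pays a fallback cost $c$ when it outputs nothing. As in [1], computation and communication do not enter utilities.

A *scenario* is an efficiently samplable distribution of ledgers, independent of $H$. For a given query list we use three measures.

- **Escrow $B$.** In every execution, the relay's net transfer lies in $[-D,B-D]$. Here $D$ is its deposit and $B-D$ is the most it can be paid.
- **Hash cost $Q$.** In every scenario, the client and the contract together make at most $Q$ queries to $H$ in expectation, when everyone is honest.
- **Premium $\Delta$.** The quantity $k\Delta$ is the largest difference, between two scenarios, in the honest relay's expected net transfer.

If an honest relay never expects to lose money, then in some scenario the client pays at least $k\Delta$ in expectation. In the single-relay protocol of [1], $\Delta$ is the parameter $r$.

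### 4.4 Security goal

A protocol is **$(\eta,\epsilon)$-secure** for a query list if the following hold in every scenario.

- *Correctness.* When everyone is honest, each output is correct with probability at least $1-\eta$.
- *Incentive compatibility.* Against the prescribed client, no efficient relay strategy improves on the honest expected utility by more than $\epsilon$.

This asks only for the relay's Nash condition, so our lower bounds also apply to the sequential equilibria required in [1]. They use only deviations of a fixed polynomial size.

## 5 The price of a single relay

Put
$$\nu=25N^2\,2^{-\lambda},\qquad \epsilon'=\epsilon+(B+kv)\big(\nu+\sqrt{Q\nu}\big).$$
Thus $\epsilon'$ is negligible whenever $\epsilon$ is. The proofs for this section are in Appendix A.

**Theorem 1.** *Let $k\le N/4$. Every $(\eta,\epsilon)$-secure protocol for $k$ distinct existence queries satisfies*
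$$\Delta\ \ge\ (1-3\eta)v-\frac{12\,(B+kv)\,Q}{NG}-\epsilon'.$$
*If $G\to\infty$ and $k/N\to0$, the constant $12$ can be replaced by $1+o(1)$.*

**Theorem 2.**

*(a) Let $N\ge4$, and suppose that each of the $k$ queries is true exactly when one given transaction is present. Every $(\eta,\epsilon)$-secure protocol satisfies*
$$\Delta\ \ge\ (1-3\eta)v-\frac{4(B+kv)Q}{kN}-\epsilon'.$$

*(b) Let $\mathsf{tx}_1,\dots,\mathsf{tx}_m$ be distinct payments, with $m\le N/4$. Call the odd-numbered ones incoming and the others outgoing. Consider the single query "among these payments, does the ledger contain more incoming than outgoing ones?" Every $(0,\epsilon)$-secure protocol for it with $\epsilon'\le v/4$ satisfies*
$$B+v\ \ge\ v\cdot\min\{m/2,\ N/(16Q)\}.$$

**Interpretation of Theorem 1.** Verification and escrow reduce the premium only through the product $(B+kv)Q$. When this product is much smaller than $vNG$, there is a ledger on which the client must pay the relay nearly everything it could gain by lying.

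**Interpretation of Theorem 2.** Part (a) shows that distinctness matters. Without it, and with escrow $O(kv)$, saving a constant fraction of the premium takes $\Omega(N)$ hash evaluations for any session length.

Part (b) concerns the restriction in [1] to predicates with one provable side. If adding transactions can flip the answer many times, a protocol with few hash evaluations must pay for every flip.

## 6 A matching protocol

### 6.1 The protocol and its incentives

We modify the single-relay protocol of [1] by pooling the deposits and adding one audit at the end. The parameters are a flat fee $p\ge0$, a premium $r\in[0,v]$, a client bond $e_L>0$, a deposit $D$, and a distribution $\mu$ on sets of ledger positions.

1. **Setup.** The relay deposits $D$ and registers a signing key. The client deposits $k(p+r+e_L)$.
2. **Queries.** For query $j$, the relay answers False, or True with a position and a Merkle path. It signs this together with $j$, $\mathsf{tx}_j$ and a session identifier. The client checks the signature and outputs the answer at once. If no signed answer arrives in time, the client outputs nothing for this and all remaining queries.
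3. **Feedback.** After the query phase, the client draws $S\sim\mu$. It sends $S$ and the signed answers to the contract. It is refunded $e_L$ for each reported True and $e_L+r$ for each reported False.
4. **Audit.** The relay must open the positions in $S$ by a deadline. It *passes* if these openings verify, all paths in reported True answers verify, and no opened transaction was denied in a reported answer.
5. **Payout.** A relay that passes receives $D$, plus $p+r$ for each reported True and $p$ for each reported False. A relay that fails receives nothing. If no feedback arrives, the relay receives $D$. All remaining money is burnt.

The escrow is $B=D+k(p+r)$. Confiscated money is burnt so that the client has no stake in the choice of $S$.

### 6.2 Security analysis

The proofs for this section are in Appendix B.

**Theorem 3.** *Suppose $D\ge kv$, and suppose that every set $P$ of at most $k$ positions satisfies*
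$$\Pr_{S\sim\mu}[S\cap P\ne\emptyset]\ \ge\ |P|\,(v-r)/D.\tag{1}$$
*Then the protocol is $(0,\mathrm{negl}(\lambda))$-secure for $k\le N$ distinct existence queries, with premium $r$. Up to negligible terms, the client's strategy is a best response to the honest relay, and no efficient client can make an honest relay lose its deposit.*

**Theorem 4.** *Let $\kappa=k(v-r)/D\in(0,1)$. Condition (1) can be met in either of the following ways.*

*(a) The audit opens at most $a=\lceil (N/k)\ln\frac1{1-\kappa}\rceil$ positions, and every honest session costs at most $(k+a)g$ hash evaluations.*

*(b) If $\kappa\le1/2$, then $Q\le kg+7N(v-r)G/D$. If $\kappa\to0$ and $G\to\infty$, the constant $7$ can be replaced by $1+o(1)$.*

The authors of [1] analyze a finite game in which the cryptography is idealized. Appendix B.3 describes the corresponding game for our protocol.

**Proposition 1.** *In that game, suppose the hypotheses of Theorem 3 hold and every vector of truth values has positive prior probability. If $2c\le v_L$, honest play is the outcome of a sequential equilibrium. The same holds for every $c$ if the contract also confiscates the relay's payout whenever fewer than $k$ answers are reported.*

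The first case covers valuable queries. The variant in the second case lets a client harm an honest relay, at a cost to itself.

### 6.3 The trade-off and the threshold

**Corollary 1.** *Let $k\le N/4$, $B\ge3kv$ and $0\le r\le v-1/\mathrm{poly}(\lambda)$. Let $Q^*$ be the optimal hash cost of a $(0,\mathrm{negl}(\lambda))$-secure protocol for $k$ distinct existence queries, with escrow $B$ and premium at most $r$. Then*
$$\Big(\frac1{16}-o(1)\Big)\frac{N(v-r)G}{B}\ \le\ Q^*\ \le\ kg+11\,\frac{N(v-r)G}{B}.$$
*Both constants can be replaced by $1\pm o(1)$ when $G\to\infty$, $k/N\to0$ and $B/(kv)\to\infty$.*

**Corollary 2.** *Consider $k\le N/4$ distinct existence queries as $N\to\infty$.*

*(a) If $k=o(\sqrt N)$, every $(o(1),\mathrm{negl}(\lambda))$-secure protocol with $B=O(kv)$ and $Q=O(kg)$ has $\Delta\ge(1-o(1))v$.*

*(b) If $k\ge\sqrt N$, there is a $(0,\mathrm{negl}(\lambda))$-secure protocol with $\Delta=0$, $B=2kv$ and $Q\le2kg$.*

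## 7 Discussions on concrete instantiation

**Sample parameters.** Take $N=2^{20}$ and $g=8$, and allow $B=2kv$ and $Q=2kg$. For $k=15$ and perfect correctness, Theorem 1 forces a premium above $0.96v$. For $k=1024$, Theorem 4(a) achieves premium zero by opening at most 710 positions. These figures are calculations from the theorems. We have not implemented the protocol.

**A growing chain.** The number $N$ counts transactions in the queried range, which the client has not itself indexed. Our protocol also handles queries about different prefixes of that range. The contract compares each denial only with positions in the relevant prefix, and the proof of Theorem 3 is unchanged.

**Scope of the lower bound.** The bound is a worst case over ledgers. It does not apply when a second independent full node or a trusted sorted index is available. It also does not apply to arguments that use the circuit of the ledger's hash function.

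## 8 Conclusion & Future Outlook

For distinct existence queries in the random oracle model, the premium in [1] is asymptotically optimal at its resource level when $k=o(\sqrt N)$. From $\sqrt N$ queries on, it can be removed.

We leave open the leading constant when $B=\Theta(kv)$, and how much of the additive term $kg$ is necessary. It would also be interesting to find the trade-off for predicates whose witnesses consist of several transactions.

## References

1. Y. Lu, Q. Tang, G. Wang. Generic superlight client for permissionless blockchains. ESORICS 2020. arXiv:2003.06552.
2. N. Moshrefi, P. Sheng, S. Deb, S. Kannan, P. Viswanath. Unconditionally safe light client. arXiv:2405.01459.
3. A. Barbara, A. Chiesa, Z. Guan. Relativized succinct arguments in the ROM do not exist. IACR ePrint 2024/728.
4. G. Becker. Crime and punishment: an economic approach. Journal of Political Economy, 1968.
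5. M. Belenkiy, M. Chase, C. Erway, J. Jannotti, A. Küpçü, A. Lysyanskaya. Incentivizing outsourced computation. NetEcon 2008.
6. L. Fortnow, M. Sipser. Are there interactive protocols for co-NP languages? Information Processing Letters, 1988.
7. C. Laux. Limited-liability and incentive contracting with multiple projects. RAND Journal of Economics, 2001.
8. P. Azar, S. Micali. Rational proofs. STOC 2012.
9. P. Azar, S. Goldwasser, A. Moitra, J. Perdomo. Trust and verification in the new data economy. arXiv:2612.00331.
10. M. Christ, O. Korten, T. Malkin, N. Mazor, S. Patel. Merkle trees minimize verifier complexity in the ROM. arXiv:2611.33508.
11. W. Wang, T. Van Cutsem. Depermissioning Web3: a permissionless accountable RPC protocol for blockchain networks. arXiv:2506.03940.

## Appendix A: Proofs for the lower bounds

We call the client and the contract together the *verifier*. We may assume $N\le2^\lambda$.

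### A.1 Patterns

Fix distinct *marked* transactions $\mathsf{tx}_1,\dots,\mathsf{tx}_m$, where $m\le N/4$. Assume that the truth of every query depends only on which marked transactions are present.

A *pattern* $\pi$ of size $j\le m$ places $\mathsf{tx}_1,\dots,\mathsf{tx}_j$ at distinct positions. The other positions are *free*. The scenario $\mathcal D_\pi$ fills each free position with an independent *filler*, meaning a uniformly random unmarked string. The truth values of the queries in $\mathcal D_\pi$ depend only on $j$.

For the honest execution in $\mathcal D_\pi$, define:

- $U(\pi)$, the relay's expected utility;
- $\rho_\pi(w)$, the probability that all node labels are distinct and the verifier queries the input of the inner node $w$.

Nodes with distinct labels have distinct inputs. Hence
$$\sum_w\rho_\pi(w)\le Q.\tag{2}$$
The honest expected transfer lies between $U(\pi)-\eta kv$ and $U(\pi)$. Writing $\emptyset$ for the empty pattern, we get
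$$k\Delta\ \ge\ U(\pi)-U(\emptyset)-\eta kv.\tag{3}$$

To handle collisions, we view labels as formal *expressions*. An expression is a marked transaction, a filler variable, or $H(E_1\|E_2)$ for expressions $E_1,E_2$.

**Lemma 1.** *Fix at most $5N$ distinct expressions, closed under taking subexpressions. Their values are pairwise distinct except with probability at most $\nu$.*

*Proof.* Evaluate the marked transactions first. Then evaluate the others, each after its subexpressions. As long as the values so far are distinct, the next expression is a new filler or a call to $H$ on a new input. Its value is then uniform on a set of size at least $2^{\lambda-1}$, independently of the earlier values. The total collision probability is at most $\sum_{i\le5N}(i-1)2^{1-\lambda}\le\nu$. ∎

### A.2 Hiding a subtree

Let $f_w$ be the number of free leaves below an inner node $w$ in a pattern $\pi$ of size $j$. Suppose $f_w\ge2$ and $j+f_w-1\le m$. *Planting at $w$* produces the pattern $\pi'$ that places the next $f_w-1$ marked transactions on all but the last of these free leaves.

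**Lemma 2.** *If planting at $w$ changes the truth of $d$ queries, then every $(\eta,\epsilon)$-secure protocol satisfies*
$$U(\pi')\ \ge\ U(\pi)+(1-2\eta)vd-(B+kv)\rho_\pi(w)-\epsilon'.$$

*Proof.* **Two ledgers.** Sample independently the oracle $H$, a ledger $X\sim\mathcal D_\pi$ and a filler $s$. Obtain $X'$ from $X$ by overwriting the free leaves below $w$ with the newly planted transactions, followed by $s$. Let $Y$ be the list of overwritten fillers. Then $X'\sim\mathcal D_{\pi'}$, and $X'$, $Y$, $H$ are independent.

**Two oracles.** Let $z$ and $z'$ be the inputs of $w$ in $X$ and $X'$ under $H$. Call $H$ *regular* if $z\ne z'$ and neither is the input of a node strictly below $w$ in either ledger. If $H$ is regular, let $H'$ be $H$ with its values at $z$ and $z'$ exchanged. Otherwise let $H'=H$.

For regular $H$, induction on height shows that the exchange changes no label strictly below $w$ in either ledger. So $H'$ has the same $z$ and $z'$, and is regular too. For fixed $X,X'$, the map $H\mapsto H'$ is therefore an involution. It follows that $(X',Y,H')$ has exactly the distribution of $(X',Y,H)$.

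**The deviation.** In the scenario $\mathcal D_{\pi'}$, the relay is given $X'$ and an oracle, which we may take to be $H'$. It samples $Y$ and rebuilds $X$. With $O(N)$ oracle queries it computes $z,z'$ and tests regularity. It can then emulate $(H')'=H$. It runs the honest relay algorithm on $X$ with this emulated oracle.

We compare two executions that use the same setup and the same protocol coins:

- Execution I is the honest one on $(X,H)$.
- Execution II is the deviation on $(X',H')$.

Let $A$ be the set of the verifier's queries in Execution I. Consider the expressions for all nodes of $X$ and for the nodes at or below $w$ in $X'$. Let $\mathsf{Bad}$ be the event that two distinct expressions among these have the same value, or that $A$ contains $z$ or $z'$.

**Outside $\mathsf{Bad}$, the executions agree.** Different nodes of $X$ have different expressions. The expression for $w$ in $X'$ contains $s$, so it differs from all of them. Both expressions for $w$ differ from those strictly below $w$, by height. Outside $\mathsf{Bad}$, the oracle $H$ is therefore regular, and neither $z$ nor $z'$ is the input of a node of $X$ other than $w$.

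The label of $w$ in $(X',H')$ is $H'(z')=H(z)$, which is its label in $(X,H)$. By induction on height, every node outside the subtree of $w$ also has the same label in both. In particular, the roots agree.

The honest relay algorithm sees $(X,H)$ in both executions, and the two oracles agree on $A$. So all messages, outputs and transfers agree.

**The probability of $\mathsf{Bad}$.** A collision has probability at most $\nu$, by Lemma 1. The probability that there is no collision and $z\in A$ is at most $\rho_\pi(w)$.

All leaves below $w$ in $X'$ other than $s$ are fixed, so we can write $z'=\zeta_H(s)$. Let $\tilde s$ be another independent filler, and put
$$\gamma(H)=\Pr_{s,\tilde s}[\zeta_H(s)=\zeta_H(\tilde s)].$$
Apply Lemma 1 to the subtree of $w$ in $X'$ and its copy with $\tilde s$ in place of $s$. This gives $\mathbb E\,\gamma(H)\le\nu$.

The pair $(H,A)$ is independent of $s$. Two applications of Cauchy–Schwarz give
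$$\Pr[z'\in A]\ \le\ \mathbb E\sqrt{|A|\,\gamma(H)}\ \le\ \sqrt{Q\nu}.$$
Hence $\Pr[\mathsf{Bad}]\le\rho_\pi(w)+\nu+\sqrt{Q\nu}$.

**Utilities.** In Execution I, let $T$ be the transfer. Let $F$ and $F'$ count the outputs of that execution that are wrong for $X$ and for $X'$, respectively. Each of the $d$ changed queries contributes at most $\eta$ to $\mathbb EF$ and at least $1-\eta$ to $\mathbb EF'$. The other queries contribute equally to both. Therefore
$$\mathbb E[T+vF']\ \ge\ U(\pi)+(1-2\eta)vd.$$

Outside $\mathsf{Bad}$, the utility in Execution II equals $T+vF'$. On $\mathsf{Bad}$, it is at least $-D\ge T+vF'-(B+kv)$. The deviation thus has expected utility at least
$$U(\pi)+(1-2\eta)vd-(B+kv)\Pr[\mathsf{Bad}].$$
Incentive compatibility in $\mathcal D_{\pi'}$ bounds this by $U(\pi')+\epsilon$. ∎

### A.3 Finding a poorly guarded node

For $1\le h\le g$, put
$$Z_h=\sum_{i=1}^h\big(N-m-N2^{-i}\big).$$
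Each term is at least $N/4$. So $Z_h$ is increasing in $h$, and $Z_h\ge Nh/4$.

**Lemma 3.** *For every pattern $\pi$ and every $1\le h\le g$, some inner node $w$ of height at most $h$ has $f_w\ge2$ and $\rho_\pi(w)\le(f_w-1)Q/Z_h$.*

*Proof.* The $N2^{-i}$ nodes of height $i$ partition the leaves, of which at least $N-m$ are free. Hence the sum of $f_w-1$ over heights $1,\dots,h$ is at least $Z_h$. Dropping the nodes with $f_w\le1$ does not decrease this sum. By (2), one of the remaining nodes has $\rho_\pi(w)/(f_w-1)\le Q/Z_h$. ∎

### A.4 Proof of Theorem 1

Mark the $m=k$ queried transactions, and start with the empty pattern. When $i\ge1$ transactions remain unplaced, apply Lemma 3 with
$$h(i)=\min\{g,\lfloor\log(i+1)\rfloor\},$$
and plant at the resulting node $w$. This places $d=f_w-1$ transactions, where $1\le d\le2^{h(i)}-1\le i$. It changes exactly $d$ truth values. By monotonicity,
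$$\rho_\pi(w)\ \le\ \frac{dQ}{Z_{h(i)}}\ \le\ Q\sum_{i'=i-d+1}^{i}\frac1{Z_{h(i')}}.$$

All transactions are placed after at most $k$ steps. Summing Lemma 2 over the steps and using (3), we obtain
$$k\Delta\ \ge\ (1-3\eta)kv-(B+kv)\,Q\sum_{i=1}^k\frac1{Z_{h(i)}}-k\epsilon'.\tag{4}$$

For $1\le h<G$, exactly $2^h$ values of $i\le k$ have $h(i)=h$. All others have $h(i)=G$. Since $2^G\le k+1$,
$$G\sum_{i=1}^k\frac1{h(i)}=k+\sum_{h=1}^{G-1}2^h\,\frac{G-h}{h}\ \le\ k+\sum_{h=1}^{G-1}2^h(G-h)=k+2^{G+1}-2G-2\ \le\ 3k.$$
The sum in (4) is therefore at most $12k/(NG)$. This proves the first claim.

Now let $G\to\infty$ and $k/N\to0$. If $h(i)\ge G-\sqrt G$, then
$$Z_{h(i)}\ \ge\ (N-k)h(i)-N\ \ge\ (1-o(1))NG.$$
At most $2^{G-\sqrt G+1}\le4k\,2^{-\sqrt G}$ other indices remain. Each contributes at most $4/N$, for a total of $o(k/(NG))$. So the sum in (4) is at most $(1+o(1))k/(NG)$. ∎

### A.5 Proof of Theorem 2

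With $h=1$, Lemma 3 always gives a node with $f_w=2$ and $\rho_\pi(w)\le4Q/N$. Planting there adds one transaction.

(a) Take $m=1$. One planting changes all $k$ truth values. Apply Lemma 2 and (3), and divide by $k$.

(b) The query is true on a pattern of size $j$ exactly when $j$ is odd. So each of $m$ successive plantings changes its truth. Transfers lie in an interval of length $B$, so Lemma 2 and (3) give
$$B\ \ge\ \Delta\ \ge\ m\big(v-4(B+v)Q/N-\epsilon'\big).$$
If $4(B+v)Q/N\le v/4$, then $B\ge mv/2$. Otherwise $B+v>vN/(16Q)$. ∎

## Appendix B: Proofs for the protocol

### B.1 Proof of Theorem 3

Fix a ledger containing $y$ of the queried transactions. Under honest play all outputs are correct, and the relay's utility is $\Phi=kp+ry\ge0$. Since $y$ ranges from $0$ to $k$, the premium is $r$.

A verifying opening of a position to a false value yields a collision in $H$. We may therefore analyze a contract that rejects all such openings. This changes the expected utility of an efficient relay only negligibly.

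Condition on everything that happens before $S$ is drawn. There are two cases.

*The client accepted True for an absent transaction.* The relay fails, and its utility is at most $kv-D\le0\le\Phi$.

*Otherwise.* The wrong outputs are denials of $t\le y$ present transactions. These transactions are distinct, so we can choose $t$ distinct positions holding them. By (1), $S$ contains one of these positions with probability $q\ge t(v-r)/D$, and then the relay fails. If it passes, its fees are at most $\Phi-rt$, which is nonnegative. Its expected utility is at most
$$tv+(1-q)(\Phi-rt)-qD\ \le\ \Phi+t(v-r)-qD\ \le\ \Phi.$$
This proves incentive compatibility.

Against the honest relay, the client does best by outputting the answers it receives. Its refund does not depend on $S$. Unless it forges a signature, the refund is largest when it reports all the answers. Finally, in the absence of a forgery, the honest relay passes for every report and every $S$. ∎

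### B.2 Proof of Theorem 4

Checking the True answers costs at most $kg$. Condition (1) asks that a set of $t\le k$ positions be hit with probability at least $\kappa t/k$. By concavity, for $\beta>0$,
$$1-\exp(-\beta t/k)\ \ge\ (t/k)\big(1-\exp(-\beta)\big).\tag{5}$$

(a) Draw $a$ independent uniform positions. The hitting probability is at least $1-\exp(-at/N)$. Apply (5) with $\beta=ak/N$, for which $1-\exp(-\beta)\ge\kappa$. The openings cost at most $ag$.

(b) Choose $\beta\in[2\kappa,1]$, and put $\alpha=\kappa/(1-\exp(-\beta))$. Since $1-\exp(-\beta)\ge\beta/2$, we have $\alpha\le1$.

With probability $1-\alpha$, let $S$ be empty. Otherwise include each position independently with probability $1-\exp(-\beta/k)$, which is at most $\beta/k$. The hitting probability is $\alpha(1-\exp(-\beta t/k))$, so (5) gives (1).

A node of height $h$ lies above a leaf of $S$ with probability at most $\alpha\min\{1,2^h\beta/k\}$. Splitting the sum at $h=\lfloor\log(k/\beta)\rfloor$, the expected audit cost is at most
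$$\alpha\sum_{h=1}^g\min\Big\{\frac N{2^h},\frac{N\beta}k\Big\}\ \le\ \frac{\beta}{1-\exp(-\beta)}\cdot\frac{N(v-r)}D\cdot\min\Big\{g,\ \log\frac k\beta+2\Big\}.$$

For $\beta=1$, the first factor is below $1.6$ and the last is at most $G+3\le4G$. This gives the constant $7$.

In the limit, take $\beta=\max\{2\kappa,1/G\}$. The first factor tends to $1$, and the last is at most $G+\log G+3$. ∎

### B.3 Proof of Proposition 1

**The game.** Chance draws a ledger from a finite distribution and shows it to the relay. For each query, the relay chooses False, True with an invalid path, True with a valid path if one exists, or silence. Silence ends the query phase.

The client observes only True, False or silence, and chooses its outputs privately. It then chooses which signed answers to report and which set $S$ to send. Finally, the relay opens $S$ correctly or refuses.

**Strategies.** The client follows the protocol at every information set. The relay plays an optimal continuation against this client, and breaks ties toward honesty. The proof of Theorem 3 shows that honesty is optimal for each fixed ledger. So a relay that has been honest so far continues honestly.

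**Beliefs.** Let $\omega(b)>0$ be the prior probability of the truth vector $b$. Perturb the strategies with a parameter $\theta\to0$. A relay that has been honest so far, on a ledger with truth vector $b$, falls silent with probability $\theta/\omega(b)$. Every other unprescribed action of either player has probability $\theta^2$. Take the limiting beliefs, which are consistent by construction.

Every sequence of True and False answers occurs with positive probability under honest play. So, until there is silence, the client believes all answers. After silence, each truth vector extending the earlier answers has weight $(1+o(1))\theta$, while histories containing another relay deviation have weight $O(\theta^2)$. The client therefore regards the remaining truth values as uniform.

**Sequential rationality.** The relay's strategy is optimal by construction. The client's outputs do not affect later play. Before silence, it is optimal to output the answers. After silence, a guess costs $v_L/2\ge c$ in expectation, so it is optimal to output nothing. Reporting all answers maximizes the refund, and the client is indifferent about $S$.

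In the variant, let the client choose any optimal outputs after silence. A silent relay then receives at most $kv-D\le0$, whatever those outputs are. Honesty remains optimal, and the rest of the argument is unchanged. ∎

### B.4 Proofs of the corollaries

*Corollary 1.* The lower bound is Theorem 1 with $B+kv\le4B/3$. For the upper bound, take $p=0$ and $D=B-kr$. Then $D\ge2B/3\ge2kv$, so $\kappa\le1/2$, and Theorems 3 and 4(b) apply. In the stated limit, both $D$ and $B+kv$ are $(1\pm o(1))B$, and $\kappa\to0$. ∎

*Corollary 2.* (a) The main subtracted term in Theorem 1 is $v\cdot O(k^2g/(NG))$. Recall that $g\le\log N$. If $k\ge N^{1/4}$, then $g/G=O(1)$, and the term is $v\cdot O(k^2/N)$. If $k<N^{1/4}$, it is $v\cdot O(\log N/\sqrt N)$. In both cases it is $o(v)$.

(b) Take $p=r=0$ and $D=2kv$ in Theorems 3 and 4(a). Then $a=\lceil(N/k)\ln2\rceil\le k$. ∎

## Appendix C: Other Pertinent Work

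**Accountable light clients.** PARP [11] combines relay deposits with fraud proofs. It assumes that the client can obtain trusted block headers, and it punishes responses that the client can itself identify as fraudulent. Our question concerns denials that the client cannot check.

**Audits and pooled liability.** The ingredients of our protocol are known. The arbiter contract and the premium come from [1], and random checks with fines from [4,5]. Laux [7] showed that joint liability across projects can reduce the rent paid to an agent. What is new here is the optimal trade-off for Merkle-committed ledgers, with a lower bound against all protocols in the model.

**Rational proofs.** Azar and Micali [8] introduced proofs in which payments make truth-telling optimal. Azar, Goldwasser, Moitra and Perdomo [9] use inspections to prevent overclaiming the number of good records in a database, and payments to prevent underclaiming. Their seller has no outside gain from an underclaim, and their lower bound concerns soundness against overclaims. Our bounds quantify the cost of overcoming such an outside gain.

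**Random-oracle lower bounds.** The closest technique to ours is that of [3,6], discussed in Section 1. Christ et al. [10] prove that Merkle trees asymptotically minimize the query cost of a deterministic verifier for one vector-commitment opening. We fix the commitment and bound the total cost of deterring omissions from it.
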